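# Degree and Bit Size of Broyden's Iterates on Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1977 Gay showed that Broyden's rank-one methods solve a nonsingular $n\times n$ linear system in at most $2n$ unit steps, and hence in $O(n^3)$ arithmetic operations. We ask whether they run in polynomial time in exact rational arithmetic, as Gaussian elimination does. The good and bad methods do not.

For $n\ge2$, any nonsingular starting matrix, and almost every coefficient matrix, the error after $k\le 2n-1$ steps is a rational function of the initial residual whose reduced numerator has degree exactly $(2^{k+1}+(-1)^k)/3$. More generally, the degree grows exponentially for every update given by a homogeneous rational function of the current step alone, or of the current residual difference alone, unless that function has constant direction.

Now start either of Broyden's methods from $x_0=0$, $H_0=I$, and let $L$ be at least a sufficiently large constant multiple of $n$. For most systems with $L$-bit integer data, the last iterate before the solution has a denominator of at least $4^nL/8$ bits, although the solution has only $O(nL)$ bits.

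## Contents

1. Introduction
2. A Polynomial Form of the Iteration
3. Exact Degree of the Iterates
4. Bit Size in Exact Arithmetic
5. Concluding Remarks
6. References

## 1. Introduction

In 1977 Gay [1977] discovered that the rank-one quasi-Newton methods of Broyden [1965] terminate on linear problems. Let $f(x)=Ax-b$ with $A\in\mathbb R^{n\times n}$ nonsingular, and write $x^*=A^{-1}b$ and $f_k=f(x_k)$. The methods in question have the following form.

Choose $x_0$ and a nonsingular $H_0$. For $k=0,1,\dots$, as long as $f_k\ne0$, let

$$s_k=-H_kf_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=f_{k+1}-f_k, \tag{1.1a}$$

$$H_{k+1}=H_k+(s_k-H_ky_k)v_k^T,\qquad\text{where } v_k^Ty_k=1. \tag{1.1b}$$

We call a run *defined* if the prescribed $v_k$ exist and the $H_k$ are nonsingular. Gay's theorem says that every defined run reaches $x^*$ within $2n$ steps.

We shall obtain $v_k$ from a *rule* $p$. This is a vector of $n$ real forms of one degree $r\ge0$ in $z\in\mathbb R^n$, with no common factor, such that $\sigma(z)=p(z)^Tz$ is not identically zero. Each rule gives an *inverse* and a *direct* method:

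$$v_k=\frac{p(y_k)}{p(y_k)^Ty_k}\quad\text{(inverse)},\qquad\qquad v_k=\frac{H_k^Tp(s_k)}{p(s_k)^TH_ky_k}\quad\text{(direct)}. \tag{1.2}$$

In terms of $B_k=H_k^{-1}$, the direct method is $B_{k+1}=B_k+(y_k-B_ks_k)p(s_k)^T/\sigma(s_k)$. Every rational vector function $\varphi$ that is homogeneous of degree $-1$ and satisfies $\varphi(z)^Tz=1$ has the form $p/\sigma$. The rule $p(z)=z$ gives Broyden's bad (inverse) and good (direct) methods.

Gay's theorem makes these direct solvers, and for a direct solver it is natural to ask how long the intermediate numbers become. Edmonds [1967] showed that Gaussian elimination runs in polynomial time, because its intermediate quantities are quotients of minors; see also [Bareiss, 1968]. The $k$th conjugate gradient or GMRES iterate likewise comes from a $k\times k$ system whose entries are quadratic in $f_0$.

We know of no corresponding study of Broyden's methods. Gerber and Luk [1981] extended Gay's theorem and examined the number of steps taken. O'Leary [1995] explained termination by showing that the residuals lie in a shrinking chain of subspaces. Dahan and Vaccon [2020] adapted the method to computation with $p$-adic numbers and power series, and studied its convergence there.

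In Section 2 we rewrite the iteration as a short recurrence for polynomials in an auxiliary variable and find a common denominator for each iterate. In Section 3 we show that for $n\ge2$, $r\ge1$ and almost every $A$, no factor of this denominator cancels before step $2n$. This gives the exact degrees, which grow like $2^k$ for Broyden's methods and at least as fast for every rule with $r\ge1$. For $r=0$ they grow at most linearly. In Section 4 we deduce exponential bit size for the good and bad methods on random rational data of sufficient length. Section 5 contains some closing comments.

Our general approach is borrowed from the study of discrete integrable systems. There one measures degree growth [Bellon & Viallet, 1999] and height growth [Halburd, 2005], and analyzes them by following singularities [Grammaticos, Ramani, & Papageorgiou, 1991] and proving coprimality [Kanki et al., 2014].

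## 2. A Polynomial Form of the Iteration

We treat the two methods (1.2) together by setting

$$\theta=0,\quad E_k=I-AH_k,\quad \xi_k=f_k\qquad\text{(inverse)},$$

$$\theta=1,\quad E_k=I-H_kA,\quad \xi_k=x_k-x^*\qquad\text{(direct)}.$$

Then $u_k=-(I-E_k)\xi_k$ equals $y_k$ in the first case and $s_k$ in the second. In both cases (1.1) becomes

$$\xi_{k+1}=E_k\xi_k,\qquad E_{k+1}=E_k-\frac{E_ku_k\,p(u_k)^T(I-\theta E_k)}{p(u_k)^T(I-\theta E_k)u_k}. \tag{2.1}$$

Write $E=E_0$ and $z=u_0$. Define vector polynomials $w_k(t)$ and scalar polynomials $c_k(t)$, with $z_k=w_k(0)$, by

$$w_0=\operatorname{adj}(I-tE)\,z,\qquad c_0=\det(I-tE), \tag{2.2a}$$

$$w_{k+1}=\frac{w_k-c_kz_k}{t},\qquad c_{k+1}=\frac{p(z_k)^T(w_k-\theta w_{k+1})}{p(z_k)^T(z_k-\theta z_{k+1})}. \tag{2.2b}$$

Since $c_k(0)=1$, the division by $t$ is exact. For $\theta=0$ this is a vector analogue of Viskovatov's algorithm for expanding a quotient of power series in a continued fraction; see [Baker & Graves-Morris, 1996].

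**Lemma 2.1:** Suppose the denominator of $c_{k+1}$ in (2.2b) is nonzero for $k<m$, and $c_k(1)\ne0$ for $k\le m$. Then the first $m$ steps of the method are defined, $\xi_k\ne0$ for $k<m$, and

$$\xi_k=-w_k(1)/c_0(1),\qquad 0\le k\le m. \tag{2.3}$$

*Proof:* We prove (2.3) by induction, together with

$$w_k=\operatorname{adj}(I-tE_k)z_k,\qquad c_k=\det(I-tE_k).$$

All three hold for $k=0$. Assume them for some $k<m$. Then $(I-tE_k)w_k=c_kz_k$, so $w_{k+1}=E_kw_k$. This gives $z_{k+1}=E_kz_k$, and also (2.3) for $k+1$.

We have $z_k\ne0$, since otherwise $w_k=0$ and the denominator in (2.2b) would vanish. Thus $u_k=c_k(1)z_k/c_0(1)$ is a nonzero multiple of $z_k$, and $\xi_k\neq0$. The update (2.1) therefore exists and reads

$$E_{k+1}=E_k-z_{k+1}a_k^T,\qquad a_k^T=\frac{p(z_k)^T(I-\theta E_k)}{p(z_k)^T(z_k-\theta z_{k+1})},\qquad a_k^Tz_k=1.$$

For any square $M$ we have $\operatorname{adj}(M+ua^T)u=\operatorname{adj}(M)u$ and $\det(M+ua^T)=\det M+a^T\operatorname{adj}(M)u$. Hence

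$$\operatorname{adj}(I-tE_{k+1})z_{k+1}=\operatorname{adj}(I-tE_k)E_kz_k=w_{k+1},$$

$$\det(I-tE_{k+1})=c_k+t\,a_k^Tw_{k+1}=a_k^Tw_k=c_{k+1}.$$

Finally, $H_{k+1}$ is nonsingular because $c_{k+1}(1)\ne0$. ∎

The recurrence makes termination visible. The bounds on $(\deg w_k,\deg c_k)$ run through $(n-1,n)$, $(n-1,n-1)$, $(n-2,n-1),\dots$, so $w_{2n}=0$.

We now regard $\theta$ and the entries of $E$ and $z$ as indeterminates, and let $R=\mathbb R[\theta,E,z]$. Put $T_{-1}=T_0=1$. As long as the $T_k$ are nonzero, define

$$W_k=T_{k-1}w_k,\qquad Z_k=W_k(0),\qquad C_k=T_kc_k,\qquad T_{k+1}=T_kT_{k-1}\,p(Z_k)^T(z_k-\theta z_{k+1}).$$

Then (2.2b) takes the form

$$t\,T_{k-1}W_{k+1}=T_kW_k-C_kZ_k, \tag{2.4a}$$

$$C_{k+1}=p(Z_k)^T(T_kW_k-\theta T_{k-1}W_{k+1}),\qquad T_{k+1}=C_{k+1}(0). \tag{2.4b}$$

The next lemma shows that the division by $T_{k-1}$ in (2.4a) is exact.

**Lemma 2.2:** The $T_k$ and the coefficients of $W_k$ and $C_k$ lie in $R$. In the variables $z$, the coefficients of $W_k$ are homogeneous of degree $d_k$ and $T_{k-1}$ is homogeneous of degree $d_k-1$, where

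$$d_0=d_1=1,\qquad d_{k+2}=d_{k+1}+(r+1)d_k. \tag{2.5}$$

If $p(z)=z$ and $\theta$ is set to $0$ or $1$, then $T_{k-1}$ and the coefficients of $W_k$ are integer polynomials of total degree $O(n^22^k)$. The absolute values of their coefficients sum to $2^{O(n^32^k)}$.

*Proof:* Identify $w_k$ with its $n\times(n+1)$ matrix of coefficients of $t^0,\dots,t^n$, and $c_k$ with its row of coefficients. Let $\mathcal M_k$ be the set of all minors of $w_k$, each multiplied by $T_{k-1}$. We include the empty minor $1$. We claim that $\mathcal M_k\subset R$. This is clear for $k=0,1$, so assume it for $k$ and $k+1$.

The matrix $w_{k+2}$, apart from its zero last column, is the Schur complement of the entry $c_{k+1}(0)=1$ in

$$\begin{pmatrix}c_{k+1}\\ w_{k+1}\end{pmatrix}.$$

So each nonzero minor of $w_{k+2}$ is a minor of this bordered matrix that uses its first row. Multiplication by $T_{k+1}$ replaces that row by

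$$C_{k+1}=T_k\,p(Z_k)^TW_k-\theta\,T_{k-1}T_k\,p(Z_k)^Tw_{k+1}.$$

We split the minor accordingly into two terms. Expanding the first along its top row gives entries of $p(Z_k)^TW_k$ times elements of $\mathcal M_{k+1}$. In the second, the top row is a combination of rows of $w_{k+1}$, so we get entries of $\theta T_{k-1}p(Z_k)$ times elements of $\mathcal M_{k+1}$. Thus $\mathcal M_{k+2}\subset R$, and the claim follows. The assertion about $C_k$ now follows from (2.4b).

By (2.2), $w_k$ and $c_k$ are homogeneous in $z$ of degrees $1$ and $0$. The definition of $T_{k+1}$ then gives (2.5).

If $p(z)=z$, we have written each element of $\mathcal M_{k+2}$ as a signed sum of at most $n(n+2)$ products, each of two elements of $\mathcal M_k$ and one of $\mathcal M_{k+1}$. Let $\delta_k$ be the largest total degree in $\mathcal M_k$, and let $\lambda_k$ be the largest base-2 logarithm of a sum of absolute values of coefficients. Then

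$$\delta_{k+2}\le\delta_{k+1}+2\delta_k,\qquad \lambda_{k+2}\le\lambda_{k+1}+2\lambda_k+\log_2(n(n+2)).$$

The starting values satisfy $\delta_0,\delta_1=O(n^2)$ and $\lambda_0,\lambda_1=O(n^3)$, and the bounds follow. ∎

The identities (2.4) may now be evaluated at numerical data. Whenever $T_k$ and $C_k(1)$ are nonzero for all $k\le m$, Lemma 2.1 gives

$$\xi_k=-\frac{W_k(1)}{\det(I-E)\,T_{k-1}},\qquad 0\le k\le m. \tag{2.6}$$

## 3. Exact Degree of the Iterates

In this section $n\ge2$. We show that for $r\ge1$ and $k\le2n-1$, nothing involving $z$ cancels in (2.6). We first study $\theta=0$, with the coefficients of $w_0$ and $c_0$ as independent complex variables. A scaling argument will then cover both methods.

For $\ell\ge0$, let $S_\ell$ be the space of pairs $(W,c)\in\mathbb C^n[t]\times\mathbb C[t]$ with

$$\deg W\le\lfloor(\ell-1)/2\rfloor,\qquad \deg c\le\lfloor\ell/2\rfloor .$$

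Thus $S_{\ell-1}\subset S_\ell$, with codimension $n$ if $\ell$ is odd and $1$ if $\ell$ is even. The polynomial map

$$\Phi(W,c)=\left(\frac{c(0)W-c\,W(0)}{t},\ \ p(W(0))^TW\right)$$

sends $S_\ell$ into $S_{\ell-1}$. Let $\pi_j(W,c)$ be the constant term of the second component of $\Phi^j(W,c)$. Then

$$\pi_0=c(0),\qquad \pi_1=\sigma(W(0)),\qquad \pi_{j+1}=\pi_j\circ\Phi .$$

Each $\pi_j$ is homogeneous in $W$ and in $c$ separately. For $e\in\mathbb C^n$, let $S_\ell(e)$ be the subspace of $S_\ell$ in which $W$ is a scalar polynomial times $e$.

**Lemma 3.1:** If $\sigma(e)\ne0$, then $\pi_0\pi_1\cdots\pi_\ell$ does not vanish identically on $S_\ell(e)$. For $\ell\ge1$, the product $\pi_1\cdots\pi_\ell$ does not vanish identically even on the hyperplane $c(0)=0$ of $S_\ell(e)$.

*Proof:* The case $\ell=0$ is trivial. For $\ell\ge1$ and scalar polynomials $g,h$, we have

$$\Phi(ge,\,th)=\big(-g(0)\,h\,e,\ \ \sigma(e)g(0)^rg\big).$$

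Hence the image of the hyperplane contains every point of $S_{\ell-1}(e)$ with $\pi_0\neq0$. So the first assertion for $\ell-1$ implies the second for $\ell$, which in turn implies the first for $\ell$. ∎

**Lemma 3.2:** If $r\ge1$, $i\ge0$ and $i+2\le j\le\ell$, then $\pi_i$ and $\pi_j$ have no common factor as polynomials on $S_\ell$.

*Proof:* We use induction on $\ell$; for $\ell\le1$ there is nothing to prove. Suppose both polynomials vanish on an irreducible hypersurface $Y\subset S_\ell$. By Lemma 3.1, $Y$ is not the hyperplane $\pi_0=0$. Hence $i\ge1$ and $\ell\ge j\ge3$. If $\ell$ is even, the same lemma shows that $Y$ is not the hyperplane $S_{\ell-1}$, since $i\le\ell-1$.

Suppose first that $\pi_1$ vanishes on $Y$. Then $Y$ consists of all pairs with $W(0)\in Y_0$, where $Y_0$ is an irreducible component of the hypersurface $\sigma=0$.

The entries of $p$ have no common factor, so $p$ does not vanish identically on $Y_0$. Since also $r\ge1$, the values of $p$ span a space of dimension at least $2$. Their common annihilator therefore does not contain $Y_0$. We may thus choose $Z\in Y_0$, and then $e$, such that

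$$p(Z)^Te=1,\qquad p(e)^TZ\ne0,\qquad \sigma(e)\ne0 .$$

Let $g,h$ be scalar polynomials with

$$g(0)=1,\quad \deg g\le\lfloor(\ell-3)/2\rfloor,\qquad h(0)=0,\quad \deg h\le\lfloor(\ell-2)/2\rfloor .$$

The pair $(Z+tge,\ 1-th)$ lies in $Y$. Because $p(Z)^TZ=0$, its first two images under $\Phi$ are

$$(ge+hZ,\ \ tg)\qquad\text{and}\qquad\big(-ge,\ \ \sigma(e)g+(p(e)^TZ)h\big).$$

The second image ranges over all $(W,c)\in S_{\ell-2}(e)$ with $W(0)=-e$ and $c(0)=\sigma(e)$. By Lemma 3.1 and homogeneity, $\pi_0\cdots\pi_{\ell-2}\neq0$ at one such point. So $\pi_2\cdots\pi_\ell\ne0$ at some point of $Y$, a contradiction.

It follows that $Y$ meets the open set $U\subset S_\ell$ on which $\pi_0\pi_1\ne0$ and, if $\ell$ is even, $\deg c=\ell/2$. We next bound the dimension of the fibers of $\Phi$ on $U$. If $\Phi(W,c)=(W',c')$, $Z=W(0)$ and $\gamma=c(0)$, then

$$\gamma W=tW'+cZ,\qquad \sigma(Z)\,c=\gamma c'-t\,p(Z)^TW',\qquad \sigma(Z)=c'(0)\ne0. \tag{3.1}$$

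Given $(W',c')$, the first two equations determine $(W,c)$ from $(Z,\gamma)$. The third confines $Z$ to a hypersurface. So the fiber has dimension at most $n$.

If $\ell$ is even, the coefficient of $t^{\ell/2}$ in the first equation shows that $Z$ is a nonzero multiple of the leading coefficient of $W'$. The third equation then leaves finitely many choices for $Z$, and the fiber has dimension at most $1$.

In either case the fibers have dimension at most $\dim S_\ell-\dim S_{\ell-1}$. Therefore $\Phi(Y\cap U)$ has codimension at most $1$ in $S_{\ell-1}$. But $\pi_{i-1}$ and $\pi_{j-1}$ both vanish on it, contrary to the induction hypothesis. ∎

To return to matrices, let $\Psi(E,z)=(w_0,c_0)\in S_{2n}$ be the map (2.2a).

**Lemma 3.3:** The polynomials $\pi_j\circ\Psi$, $1\le j\le2n$, are nonzero. If $r\ge1$, $i\geq1$ and $i+2\le j\le2n$, then $\pi_i\circ\Psi$ and $\pi_j\circ\Psi$ have no common factor.

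*Proof:* The map $\Psi$ takes $\mathbb C^{n^2+n}$ into the affine hyperplane $\Lambda=\{c(0)=1\}$ of $S_{2n}$, which also has dimension $n^2+n$. Since $w_0/c_0=\sum_m t^mE^mz$, it is injective off the hypersurface

$$\mathcal K=\{(E,z):\det[z,Ez,\dots,E^{n-1}z]=0\}.$$

Its image is therefore dense in $\Lambda$. The first assertion follows from Lemma 3.1 and homogeneity.

By Lemma 3.2 and homogeneity, the common zeros of $\pi_i$ and $\pi_j$ have codimension at least $2$ in $\Lambda$. So any hypersurface on which $\pi_i\circ\Psi$ and $\pi_j\circ\Psi$ both vanish lies in $\mathcal K$.

Now $(E,z)\in\mathcal K$ exactly when $\eta^TE=\mu\eta^T$ and $\eta^Tz=0$ for some $\eta\ne0$ and some scalar $\mu$. These equations define a vector bundle over the set of pairs $(\eta,\mu)$, and $\mathcal K$ is its image. Thus $\mathcal K$ is irreducible, and it suffices to find one point of $\mathcal K$ where $\pi_i\circ\Psi\ne0$.

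Choose $e$ with $\sigma(e)\ne0$, a hyperplane $V$ through $0$ and $e$, and a complementary line. Take $z\in V$ and $E=E'\oplus0$, with $E'$ acting on $V$. Then $(E,z)\in\mathcal K$, and $\Psi(E,z)$ is the value at $(E',z)$ of the corresponding map in dimension $n-1$.

By the first paragraph, these values are dense among the pairs in $S_{2n-2}$ with $W$ taking values in $V$ and $c(0)=1$. Those pairs include all points of $S_{2n-2}(e)$ with $c(0)=1$. Since $i\le2n-2$, Lemma 3.1 supplies the required point. ∎

We can now prove the main result. "Almost all" means all outside a proper algebraic subset.

**Theorem 3.4:** Let $n\ge2$, let $H_0$ be nonsingular, and consider either method (1.2) for a rule of degree $r$. For almost all $A$ the following hold.

(a) For almost all $f_0$, the run is defined and takes exactly $2n$ steps.

(b) If $r\ge1$ and $0\le k\le2n-1$, then on these runs

$$x_k-x^*=N_k(f_0)/D_k(f_0).$$

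Here $N_k$ is a vector of forms of degree $d_k$, $D_k$ is a form of degree $d_k-1$, and $d_k$ is given by (2.5). No nonconstant polynomial divides $D_k$ and all entries of $N_k$.

In particular, for Broyden's good and bad methods the degrees are

$$d_k=\frac{2^{k+1}+(-1)^k}{3}=1,\ 1,\ 3,\ 5,\ 11,\ 21,\ 43,\ \dots$$

*Proof:* Let a superscript $0$ denote the value at $\theta=0$, and abbreviate $\pi_j\circ\Psi$ to $\pi_j$. Induction in (2.4) gives

$$(W_k^0,\ C_k^0/T_{k-1}^0)=\Phi^k(w_0,c_0),\qquad T_k^0=\pi_1\cdots\pi_k,\qquad \pi_{k+1}=\sigma(Z_k^0).$$

By Lemma 3.3, $T^0_k\ne0$ for $k\le2n$, so the construction of Section 2 continues that far. Also $Z_k^0\ne0$ for $k\le2n-1$.

If $r\ge1$ and $k\le 2n-1$, then $T^0_{k-1}$ and $Z_k^0$ have no common factor. Indeed, an irreducible common factor would divide $\pi_{k+1}$ and some $\pi_i$ with $i\le k-1$, contrary to Lemma 3.3.

Under the substitution $(E,\theta,t)\mapsto(\mu E,\theta/\mu,t/\mu)$, the recurrence (2.2) leaves $c_k$ unchanged and multiplies $w_k$ by $\mu^k$. Hence $T_k$ is multiplied by some power $\mu^{\omega_k}$. It follows that the coefficient of $t^i\theta^j$ is homogeneous in $E$, of degree $\omega_k+i+j$ in $C_k$ and of degree $\omega_{k-1}+k+i+j$ in $W_k$.

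Now fix $\theta\in\{0,1\}$. For $k\le 2n$, the part of lowest degree in $E$ of both $T_k$ and $C_k(1)$ is $T_k^0$. For $k\le2n-1$, that of $W_k(1)$ is $Z_k^0$. In particular,

$$\Delta(E,z)=\prod_{k=0}^{2n}T_k\,C_k(1) \tag{3.2}$$

is a nonzero polynomial. Where $\Delta\ne0$, Lemma 2.1 applies with $m=2n$, and $w_{2n}=0$. The map $A\mapsto E$ is an affine bijection, and $z$ equals $-AH_0f_0$ or $-H_0f_0$. This proves (a).

For (b), let $F\in\mathbb R[E,z]$ divide $T_{k-1}$ and all entries of $W_k(1)$. Since $F$ divides $T_{k-1}$, it is homogeneous in $z$. Its part of lowest degree in $E$ divides $T_{k-1}^0$ and $Z_k^0$, and so is constant. Hence $F$ has degree $0$ in $z$. By Gauss's lemma,

$$T_{k-1}\text{ and }W_k(1)\text{ have no common factor in }\mathbb R(E)[z]. \tag{3.3}$$

This property survives the substitution of almost any numerical $E$. To see this for $k\ge2$, choose coordinates $\zeta_1,\dots,\zeta_n$ for $z$ in which $T_{k-1}$ contains the term $\zeta_1^{d_k-1}$. By (3.3), the resultant of $T_{k-1}$ and $\eta^TW_k(1)$ with respect to $\zeta_1$ is a nonzero polynomial in $E,\eta,\zeta_2,\dots,\zeta_n$. We need only exclude those $E$ for which this resultant vanishes identically or the coefficient of $\zeta_1^{d_k-1}$ vanishes.

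Part (b) now follows from (2.6) and Lemma 2.2. ∎

The degrees (2.5) grow at the rate $(1+\sqrt{4r+5})/2$. Among nonconstant rules, then, none does better than Broyden's rate of $2$.

The next corollary shows that the good and bad methods cannot be reorganized to reach $x_k$ in substantially fewer sequential stages. The degree argument is that of Kung [1976].

**Corollary 3.5:** Consider Broyden's good or bad method, with $n\ge2$, fixed $x_0$, fixed nonsingular $H_0$, and $A$ as in Theorem 3.4. Let $2\le k\le2n-1$. Every circuit of binary operations $+,-,\times,\div$ that computes $x_k$ as a rational function of $b$ has depth at least $k-1-\log_2n$. This holds even if its constants depend on $A$, $H_0$ and $x_0$.

*Proof:* A node of depth $m$ computes a quotient of polynomials of degree at most $2^m$. Both $x^*$ and $f_0$ are affine in $b$, so the product of the $n$ output denominators is a multiple of $D_k$. Hence $n2^m\ge d_k-1\ge2^{k-1}$. ∎

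Constant rules behave quite differently. The proof below is the induced dimension reduction argument of Sonneveld [Wesseling & Sonneveld, 1980], which we include to complete the classification.

**Theorem 3.6:** Let $n\ge2$, let $H_0$ be nonsingular, and let $r=0$. For either method (1.2), almost all $A$, and $k\le2n-1$, the error $x_k-x^*$ is a rational function of $f_0$ with a denominator of degree at most $\lfloor k/2\rfloor$.

*Proof:* Every $v_k$ is parallel to one fixed vector $a$. For the inverse method $a=p$. For the direct method $a=H_0^Tp$, since (1.1b) makes $H_{k+1}^Tp$ parallel to $H_k^Tp$.

In both cases put $E=I-AH_0$ and $P_k=I-y_kv_k^T$. The $P_k$ are projections with the common range $a^\perp$, so

$$I-AH_k=EP_0\cdots P_{k-1}=EP_{k-1}\qquad(k\ge1).$$

Thus $f_1=Ef_0$, and for $k\ge1$ the residual $f_{k+1}$ is $E$ times an affine combination of $f_{k-1}$ and $f_k$ that is orthogonal to $a$. Write $k=2j+\epsilon$ with $\epsilon\in\{0,1\}$. Induction gives polynomials $\psi_k$ of degree at most $j$ such that

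$$f_k=E^{j+\epsilon}\psi_k(E)f_0,\qquad \psi_k(1)=1,\qquad a^TE^{i+\epsilon}\psi_k(E)f_0=0\quad(0\le i<j).$$

The last two conditions form a linear system for the coefficients of $\psi_k$. Up to sign, its determinant is

$$\det\big[a^TE^{i+m+\epsilon}(E-I)f_0\big]_{0\le i,m<j},$$

a form of degree $j$ in $f_0$. It is not identically zero: if $E$ has distinct eigenvalues greater than $1$, and $a^TE^mf_0$ is a combination of their $m$th powers with positive weights, the matrix is positive definite. Cramer's rule finishes the proof. ∎

## 4. Bit Size in Exact Arithmetic

High degree does not by itself force long numbers on short inputs, because the values of a numerator and a denominator may share large integer factors. The next lemma shows that this is rare.

For a rational number or vector $x$, let $\operatorname{den}x$ be the least positive integer $D$ such that $Dx$ is integral. Put

$$\operatorname{size}x=\log_2\max(D,\|Dx\|_\infty).$$

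All constants implied by $O(\cdot)$ are absolute. We use two standard facts.

- Mertens' estimate: the sum of $(\log\rho)/\rho^j$ over all prime powers $\rho^j\le M$ is $\log M+O(1)$ [Hardy & Wright, 1979, Theorem 424].
- A nonzero polynomial of total degree $m$ vanishes with probability at most $m/N$ when its variables are drawn independently and uniformly from sets of size $N$ [Schwartz, 1980].

**Lemma 4.1:** Let $P,Q\in\mathbb Z[s]$ have no common root, with $\deg Q=d\ge1$ and $\deg P\le d+1$. Suppose the absolute values of the coefficients of each sum to at most $2^h$, where $h\ge1$. Let $s$ be uniform on $N$ consecutive integers, and let $2\le M\le N$. Then $Q(s)\ne0$ and $\operatorname{den}(P(s)/Q(s))\ge N^{d/2}$, except with probability

$$O\!\left(\frac{d}{N^{1/4}}+\frac{d^2h}{M}+\frac{\log M}{\log N}\right).$$

*Proof:* We may assume that no prime divides all the coefficients of both polynomials. The leading coefficient of $Q$ is a nonzero integer, so $|Q(s)|\ge N^{3d/4}$ unless $s$ is within $N^{3/4}$ of a root. That event has probability $O(dN^{-1/4})$. It remains to show that $G(s)=\gcd(P(s),Q(s))$ is usually at most $N^{d/4}$.

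The number $G(s)$ divides the resultant of $P$ and $Q$, a nonzero integer of absolute value at most $2^{(2d+1)h}$. So at most $(2d+1)h$ primes $\rho$ can occur in it.

For each such prime, choose $F\in\{P,Q\}$ not divisible by $\rho$, and extend the $\rho$-adic valuation $\nu$ to the algebraic numbers. By Gauss's lemma,

$$\nu(G(s))\le\nu(F(s))=\sum_\alpha\nu(s-\alpha),$$

where $\alpha$ runs, with multiplicity, over the at most $d+1$ roots of $F$ with $\nu(\alpha)\ge0$.

For $j\ge1$, let $X_{\rho,\alpha,j}$ be the set of integers $s$ with $\nu(s-\alpha)>j-1$. These sets decrease as $j$ increases, and each lies in one residue class modulo $\rho^j$. Moreover,

$$\log G(s)\le\sum_{\rho,\alpha,j}\mathbf 1[s\in X_{\rho,\alpha,j}]\,\log\rho .$$

For each pair $(\rho,\alpha)$, the union of the sets with $\rho^j>M$ has probability at most $2/M$. So all terms with $\rho^j>M$ vanish, except with probability $O(d^2h/M)$.

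The remaining terms have total expectation at most

$$(d+1)\sum_{\rho^j\le M}\frac{2\log\rho}{\rho^j}=O(d\log M).$$

By Markov's inequality, they exceed $(d/4)\log N$ with probability $O(\log M/\log N)$. ∎

We use the following model of random data. Fix integers $L\ge2$ and $1\le q\le8^L$. For each entry of $A$ and $b$, fix a set of $2^L$ consecutive integers in $[-8^L,8^L]$. The entry is $m/q$, with $m$ drawn uniformly from its set, independently of the other entries.

Taking $q=1$ gives random $L$-bit integer systems. Taking $q=4^L$ with suitable sets gives systems with $\|A-I\|_2\le n2^{-L}$, so the result below is not an effect of ill conditioning.

**Theorem 4.2:** There is an absolute constant $K$ with the following property. Let $n\ge2$ and $2\le k\le2n-1$. Draw $(A,b)$ as above, and apply Broyden's good or bad method with $x_0=0$ and $H_0=I$. With probability at least $1-K(n+\log L)/L$, the matrix $A$ is nonsingular, the run is defined and takes exactly $2n$ steps, and

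$$2^{k-2}L\ \le\ \log_2\operatorname{den}x_k\ \le\ \operatorname{size}x_k\ \le\ Kn^22^kL .$$

For $k=2n-1$ the lower bound is $4^nL/8$, whereas $\operatorname{size}x_{2n}=O(nL)$.

*Proof:* We may assume $L\ge K(n+\log L)$ with $K$ large, since otherwise there is nothing to prove. Here $E=I-A$, with $z=b$ for the good method and $z=Ab$ for the bad. By (2.6),

$$x_k=P(A,b)/Q(A,b),\qquad Q=(\det A)^2\,T_{k-1},$$

where $P$ is a vector of integer polynomials. By Lemma 2.2, $P$ and $Q$ have total degree $O(n^22^k)$ and coefficient sums $2^{O(n^32^k)}$. Substituting the data and clearing powers of $q$ gives the upper bound on $\operatorname{size}x_k$. The bound on $x_{2n}=A^{-1}b$ follows from Cramer's rule.

Put $d=d_k-1$, so that $2^{k-1}\le d\le4^n$. As polynomials in $b$ over $\mathbb Q(A)$, the denominator $Q$ is a form of degree $d$, and the entries of $P$ are forms of degree $d+1$. By (3.3) they have no common factor.

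The recurrence (2.2) with $p(z)=z$ commutes with orthogonal changes of basis. Hence $Q(UAU^T,Ub)=Q(A,b)$ for orthogonal $U$. Rotating $b$ onto the first axis shows that the coefficient $Q_*(A)$ of $b_1^d$ in $Q$ is not identically zero.

It follows that the resultant of $Q$ and $\eta^TP$ with respect to $b_1$ is a nonzero polynomial in $\eta,A,b_2,\dots,b_n$. It has degree $d$ in $\eta$, so we can fix $\eta\in\{0,\dots,d\}^n$ for which it remains nonzero.

This resultant, the coefficient $Q_*$, and the polynomial $\Delta$ of (3.2) are nonzero polynomials of degree $2^{O(n)}$ in the data. The probability that any of them vanishes is therefore at most $2^{O(n)-L}$. Where $\Delta\ne0$, the matrix $A$ is nonsingular and the run is defined and takes $2n$ steps.

Now condition on values of $A,b_2,\dots,b_n$ for which the resultant and $Q_*$ are nonzero. Write $b_1=s/q$ and clear denominators. Then $\eta^TP/Q$ becomes a quotient of polynomials in $s$ satisfying the hypotheses of Lemma 4.1, with $h=O(n^22^kL)$.

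Take $N=2^L$ and $M=\lceil d^2hL\rceil$. Then $\log M=O(n+\log L)$, and $M\le N$ when $K$ is large. Except with probability $O((n+\log L)/L)$, we obtain

$$\operatorname{den}x_k\ \ge\ \operatorname{den}(\eta^Tx_k)\ \ge\ 2^{Ld/2}\ \ge\ 2^{2^{k-2}L}.$$

Adding the exceptional probabilities completes the proof. ∎

Let $L$ be a sufficiently large fixed multiple of $n$. The input then has $O(n^3)$ bits, while for most inputs $x_{2n-1}$ has more than $4^n$ bits. So no implementation of the good or bad method that writes out its iterates as exact binary fractions runs in polynomial time, even if it cancels every common factor.

## 5. Concluding Remarks

Theorem 3.4 describes the path by which Broyden's methods reach the solution. For almost every $A$, the iterates become steadily more complicated for $2n-1$ steps, and the whole denominator disappears in the last one. For $n=20$, the error after step $39$ has a numerator of degree $(2^{40}-1)/3$, and the error after step $40$ is zero. Part (a) also establishes, for almost all data in every dimension $n\ge2$, what Gay's computer runs suggested for small $n$: both methods use all $2n$ steps.

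The same theorem rules out formulas of the kind familiar for other Krylov subspace methods. Suppose $x_k$ is a linear combination of vectors that depend polynomially on $f_0$, and that its coefficients solve a generically nonsingular $m\times m$ system with entries of degree at most $\delta$ in $f_0$. Then $D_k$ divides the determinant of that system, so $m\delta\ge d_k-1$.

These results concern exact arithmetic and do not assert any instability in floating point. They also leave some questions open. Theorem 4.2 needs entries of at least a constant times $n$ bits, and we do not know whether the growth persists for entries of bounded size. Its two bounds differ by a factor $O(n^2)$. Finally, updates that consult earlier steps, such as the projected updates of Gay and Schnabel [1977], are not of the form (1.2). It would be interesting to know which of them have iterates of polynomial degree.

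## 6. References

Baker, G.A.; & Graves-Morris, P. (1996), *Padé Approximants*, 2nd ed., Cambridge University Press.

Bareiss, E.H. (1968), "Sylvester's Identity and Multistep Integer-Preserving Gaussian Elimination", Math. Comput. 22, pp. 565–578.

Bellon, M.P.; & Viallet, C.-M. (1999), "Algebraic Entropy", Comm. Math. Phys. 204, pp. 425–437.

Broyden, C.G. (1965), "A Class of Methods for Solving Nonlinear Simultaneous Equations", Math. Comput. 19, pp. 577–593.

Dahan, X.; & Vaccon, T. (2020), "On a Non-Archimedean Broyden Method", Proc. ISSAC 2020; arXiv:2009.01511.

Edmonds, J. (1967), "Systems of Distinct Representatives and Linear Algebra", J. Res. Nat. Bur. Standards 71B, pp. 241–245.

Gay, D.M. (1977), "Some Convergence Properties of Broyden's Method", NBER Working Paper No. 175; also SIAM J. Numer. Anal. 16 (1979), pp. 623–630.

Gay, D.M.; & Schnabel, R.B. (1977), "Solving Systems of Nonlinear Equations by Broyden's Method with Projected Updates", NBER Working Paper No. 169.

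Gerber, R.R.; & Luk, F.T. (1981), "A Generalized Broyden's Method for Solving Simultaneous Linear Equations", SIAM J. Numer. Anal. 18, pp. 882–890.

Grammaticos, B.; Ramani, A.; & Papageorgiou, V. (1991), "Do Integrable Mappings Have the Painlevé Property?", Phys. Rev. Lett. 67, pp. 1825–1828.

Halburd, R.G. (2005), "Diophantine Integrability", J. Phys. A 38, pp. L263–L269.

Hardy, G.H.; & Wright, E.M. (1979), *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press.

Kanki, M.; Mada, J.; Mase, T.; & Tokihiro, T. (2014), "Irreducibility and Co-primeness as an Integrability Criterion for Discrete Equations", J. Phys. A 47, 465204.

Kung, H.T. (1976), "New Algorithms and Lower Bounds for the Parallel Evaluation of Certain Rational Expressions and Recurrences", J. ACM 23, pp. 252–261.

O'Leary, D.P. (1995), "Why Broyden's Nonsymmetric Method Terminates on Linear Equations", SIAM J. Optim. 5, pp. 231–235.

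Schwartz, J.T. (1980), "Fast Probabilistic Algorithms for Verification of Polynomial Identities", J. ACM 27, pp. 701–717.

Wesseling, P.; & Sonneveld, P. (1980), "Numerical Experiments with a Multiple Grid and a Preconditioned Lanczos Type Method", Lecture Notes in Math. 771, Springer, pp. 543–562.
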